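# Dual Coordinate Descent for Logistic Regression and Maximum Entropy Trains a Support Vector Machine First

Claude

*Autonomous unpublished manuscript*

**Abstract** Dual coordinate descent is a standard solver for logistic regression and maximum entropy. On nonseparable data with a large penalty parameter $C$ it is slow, and it may be stopped long before it converges. Existing rates do not say what has been learned by then. We show that it is a support vector machine (SVM). After $s$ passes with randomly drawn instances, where $1\ll s\ll C$, the dual variables are nearly proportional to the slacks of an L2-loss SVM. The averaged weight vector is nearly $\log(C/s)$ times a solution of that SVM. The error bound involves no dimension or condition number. We extend the result to random permutations and show that it fails for a fixed order. For maximum entropy, the model learned is retargeted least squares regression. We also prove that margins stay $O(\log C)$ under every order, which explains a numerical observation of Yu, Huang and Lin.

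## 1 Introduction

Given instances $x_i\in R^n$ with labels $y_i\in\{1,-1\}$, $i=1,\dots,l$, write $a_i\equiv y_ix_i$. Logistic regression (LR) with penalty parameter $C>0$ minimizes

$$P(w)=C\sum_{i=1}^l\log\left(1+e^{-a_i^Tw}\right)+\frac12\|w\|^2. \tag{1}$$

Up to a constant, its dual is to minimize over $[0,C]^l$ the function

$$D(\alpha)=\frac12\|w(\alpha)\|^2+\sum_{i=1}^l\phi(\alpha_i), \tag{2}$$

where $w(\alpha)\equiv\sum_i\alpha_ia_i$, $\phi(z)\equiv z\log(z/C)+(C-z)\log(1-z/C)$, and $0\log0=0$.

Yu et al. (2011) solve (2) by coordinate descent, following the method of Hsieh et al. (2008) for linear SVM. They prove asymptotic linear convergence, and their solver is part of LIBLINEAR. For randomly drawn coordinates, Shalev-Shwartz and Zhang (2013) bound the number of passes by $1+C\max_i\|x_i\|^2$ times a logarithm. This number is huge if features are unscaled, or if $C$ is made large to switch off regularization. Because implementations cap the number of passes, the whole run may then take place before these results apply.

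We ask which model the method has trained when it is stopped in this phase. One might expect a rough approximation of the solution of (1). Instead, it approximates the solution of a different problem, the L2-loss SVM. A link between LR and the hard-margin SVM is well known for separable data (Rosset et al., 2003; Soudry et al., 2018), but it concerns the final limit. Ours concerns a long intermediate stage on arbitrary data, and the two models can disagree on every instance.

Our second question comes from Section 3.3 of Yu et al. (2011). Keerthi et al. (2005) warn that large $C$ can give margins $a_i^Tw$ so large that dual variables are too small to store. Yu et al. observe much smaller margins and suggest that cancellation is the reason. We prove that the margins are $O(\log C)$ throughout the run.

We answer both questions for maximum entropy (ME) as well.

Section 2 introduces the method and the SVM problem. Sections 3 and 4 state the results for LR and ME. Section 5 compares them with work on projection methods, Section 6 gives examples, and Section 7 concludes. The main proofs are collected in the appendix.

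## 2 Coordinate Descent and the L2-loss SVM

### 2.1 The Coordinate Descent Method

Let $Q_{ii}\equiv\|x_i\|^2>0$. The minimizer of (2) over its $i$th variable is the unique $\alpha_i^+\in(0,C)$ with

$$a_i^Tw+Q_{ii}(\alpha_i^+-\alpha_i)=\log\frac{C-\alpha_i^+}{\alpha_i^+}; \tag{3}$$

see Yu et al. (2011, Theorem 2). We assume that (3) is solved exactly.

> **Algorithm 1** Dual coordinate descent
>
> - Given $\alpha^0$, let $w^0=w(\alpha^0)$.
> - For $t=0,1,\dots$
>   - Choose an index $i$ and solve (3) at $(\alpha^t,w^t)$.
>   - Get $\alpha^{t+1}$ by replacing $\alpha_i^t$ with $\alpha_i^+$.
>   - $w^{t+1}\leftarrow w^t+(\alpha_i^+-\alpha_i^t)a_i$.

A pass consists of $l$ updates. Dividing all instances by $r$ while multiplying $C$ and $\alpha$ by $r^2$ changes no margin. We use this freedom to normalize the data, and we start near zero:

$$\min_i\|x_i\|=1,\qquad \sum_i\|\alpha_i^0a_i\|\le1. \tag{4}$$

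Thus for unscaled data, $C$ below stands for $C\min_i\|x_i\|^2$. Condition (4) allows $\alpha^0=0$. For up to $10^8$ instances of unit length, it also allows the initial value $10^{-8}$ of Yu et al.

### 2.2 The L2-loss SVM

Let $H_i\equiv\{z\mid a_i^Tz\ge1\}$, and let $d_i(z)$ be the shortest vector with $z+d_i(z)\in H_i$. Then $d_i(z)=\xi_i(z)a_i$, where $\xi_i(z)\equiv\max(0,1-a_i^Tz)/Q_{ii}$ is the scaled slack. Define

$$F(z)\equiv\frac1l\sum_{i=1}^l\|d_i(z)\|^2=\frac1l\sum_{i=1}^l\frac{\max(0,1-y_iz^Tx_i)^2}{\|x_i\|^2}. \tag{5}$$

This is the unregularized L2-loss SVM with instance weights $1/\|x_i\|^2$.

Minimizing $F$ is a convex quadratic program, so a minimizer $u$ exists. The program is strictly convex in the $d_i$, so all minimizers share the same slacks $\xi_i\equiv\xi_i(u)$. Put $F^*\equiv F(u)\le1$. We measure the error of a vector $z$ by

$$\Delta(z)\equiv\frac1l\sum_{i=1}^l\|d_i(z)-d_i(u)\|. \tag{6}$$

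It vanishes exactly on the minimizers of $F$. For instances of unit length, it is the mean absolute error of the slacks.

### 2.3 A Fixed Number of Updates

Fix a finite sequence of indices, take $\alpha^0=0$, and let $C\to\infty$. Rewrite (3) as

$$Q_{ii}\alpha_i^++\log\alpha_i^+-\log(1-\alpha_i^+/C)=\log C+Q_{ii}\alpha_i-a_i^Tw.$$

The left side increases in $\alpha_i^+$. At $\alpha_i^+=c\log C$ with $c>0$, it equals $(cQ_{ii}+o(1))\log C$. By induction, $\alpha^t/\log C$ converges to the iterate generated by

$$\alpha_i\leftarrow\max\left(0,\ \alpha_i+\frac{1-a_i^Tw}{Q_{ii}}\right). \tag{7}$$

This is the method of Hildreth (1957) for the constraints $w\in H_i$. For nonseparable data, those constraints are inconsistent.

## 3 Early Stopping for Logistic Regression

We first explain why $F$ should appear. We then give the main result and discuss single iterates, random permutations, and the size of the margins.

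### 3.1 Issues in Describing the Iterates

The following argument is only a heuristic. By (3), a variable $\alpha_i\ll C$ asks for a margin of about $\log(C/\alpha_i)$. On nonseparable data these requests cannot all be met, so some variables grow roughly in proportion to the number $s$ of passes. All of them then ask for about the same margin, $\log(C/s)$. Each grows at a speed equal to its shortfall divided by $Q_{ii}$. Since $w(\alpha)$ does not grow with them, the weighted shortfalls must cancel. This is the condition $\nabla F=0$.

Two difficulties stand in the way of a proof. One update can move $w$ by as much as its own length, so we cannot linearize around $u$. Moreover, the update is nonlinear and depends on the history through $\alpha_i$, so there is no closed recursion for the mean of $w^t$. We avoid both by comparing $\alpha^t$ with a point that moves along the ray spanned by $\xi$.

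### 3.2 The Averaged Model

For an even number $s\ge2$ of passes, define

$$T\equiv sl,\qquad L\equiv\log\frac Cs,\qquad \hat w\equiv\frac2T\sum_{t=T/2}^{T-1}w^t. \tag{8}$$

We consider the range

$$L\ge3,\qquad 2sL\max_i\xi_i\le C,\qquad \|u\|^2\le T. \tag{9}$$

For any fixed data, (9) holds once $s$ and $C/s$ are large. In this section $K$ denotes an absolute constant.

**Theorem 1** *Let the indices be independent and uniform on $\{1,\dots,l\}$. Assume (9), and define $\epsilon>0$ by*

$$\epsilon^2=\left(\frac{\log L}{L}\right)^2+\frac{F^*}{s}+\frac{\|u\|^2}{sl}. \tag{10}$$

*Then*

$$E\,\frac1l\sum_{i=1}^lQ_{ii}\left(\frac{\alpha_i^{T}}{sL}-\xi_i\right)^2\le K\epsilon^2
\qquad\text{and}\qquad
E\,\Delta(\hat w/L)\le K\epsilon. \tag{11}$$

Appendix A.2 gives the proof. The dual bound is for the last iterate and needs no averaging.

We note two consequences. First, the polyhedron $\{z\mid z+d_i(u)\in H_i\ \forall i\}$ contains $u$ and consists of minimizers of $F$. A point $z$ violates its $i$th constraint by at most $\|x_i\|\,\|d_i(z)-d_i(u)\|$. The distance to a nonempty polyhedron is at most a constant times the total violation (Hoffman, 1952). Hence, for fixed data,

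$$E\,\operatorname{dist}\left(\frac{\hat w}{\log(C/s)},\ \arg\min F\right)=O\left(\frac{\log\log(C/s)}{\log(C/s)}+\frac1{\sqrt s}\right).$$

If $F$ has a unique nonzero minimizer, further passes in this range therefore shrink the model while leaving its direction nearly unchanged.

Second, the model can be very poor for problem (1). Let

$$G(z)\equiv\frac1l\sum_{i=1}^l\frac{\max(0,-a_i^Tz)}{\|x_i\|}. \tag{12}$$

Its $i$th term is $\max(0,\|d_i(z)\|-1/\|x_i\|)$, so $|G(z)-G(u)|\le\Delta(z)$. Since $P(w)\ge Cl\,G(w)$,

$$E\,P(\hat w)\ge Cl\,L\,(G(u)-K\epsilon),\qquad\text{whereas}\qquad P(0)=Cl\log2 .$$

By convexity, the lower bound also holds for the mean of $E\,P(w^t)$ over the second half of the run. If $u$ gives some instance a negative margin, these iterates are on average worse than the zero vector by a factor of order at least $\log(C/s)$.

### 3.3 Single Iterates

Implementations usually return $w^T$ rather than $\hat w$. Single iterates need not approach $Lu$, but on average they solve the SVM within a factor of two.

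**Theorem 2** *In the setting of Theorem 1, assume also that $C\ge8T\log C$. Then*

$$\frac1T\sum_{t=0}^{T-1}E\,F(w^t/L)\le2F^*+K\epsilon .$$

See Appendix A.3 for the proof. Section 6.1 shows that the factor two cannot be reduced.

### 3.4 Random Permutations

The experiments of Yu et al. (2011) use a new random permutation in each pass. The next index then depends on the past, which adds a term to the error bound. Let $\gamma\equiv\min_{\|z\|=1}G(z)$. This is the degree of nonseparability of Freund et al. (2018), computed for the instances scaled to unit length.

**Theorem 3** *Let the passes use independent uniform permutations, and assume (9).*

*(a) Suppose that $\rho\ge\max(1,\|u\|)$, that $\rho^2\le\min(s,l)$, and that $E\|w^t\|^2\le\rho^2L^2$ for all $t\le T$. Then (11) holds with*

$$\epsilon^2=\left(\frac{\log L}{L}\right)^2+\frac{\rho^2}{s}+\frac{\rho^2}{l}. \tag{13}$$

*(b) If $l\ge3$, $\gamma>0$ and $C\ge8T\log C$, then*

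$$\rho=\frac{45\sqrt{\log l}}{\gamma}\cdot\frac{\log C}{L}$$

*satisfies the conditions in (a) whenever $\rho^2\le\min(s,l)$.*

We prove this in Appendix A.4. When $s\le\sqrt C$, the error in case (b) is of order $\log L/L+\gamma^{-1}\sqrt{\log l/\min(s,l)}$.

### 3.5 The Size of the Margins

The decrease of $D$ gives only $\|w^t\|=O(\sqrt{Cl})$. The true bound is logarithmic, and it needs neither randomness nor a limit on the running time.

**Theorem 4** *There is a constant $K'$, depending only on the set of distinct instances, such that for every $C\ge3$ and every sequence of indices,*

$$\|w^t\|\le K'\log(Cl),\qquad\forall t.$$

Appendix A.5 contains the proof. The left side of (3) is the margin after the update. Hence, once $\alpha_i$ has been updated, both $\alpha_i/C$ and $1-\alpha_i/C$ stay above a fixed negative power of $Cl$. For fixed data and large $C$, values like $e^{-C}$ cannot occur.

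## 4 Early Stopping for Maximum Entropy

ME models the probability of a label $y\in Y$ as proportional to $\exp(w^Tf(x,y))$. We give each training pair $(x_i,y_i)$ its own block of dual variables, as in Eq. (41) of Yu et al. (2011).

Let $k\equiv|Y|-1$, and let $A_i$ be the matrix with the $k$ columns $f(x_i,y_i)-f(x_i,y)$, $y\ne y_i$. Multiply the dual variables of Yu et al. by their parameter $\sigma^2$ and put $C=\sigma^2/l$. The dual then has the form (2), with $\alpha_i\in R^k$ and

$$w(\alpha)=\sum_iA_i\alpha_i,\qquad \phi(\alpha_i)=\sum_{y=0}^k\alpha_{iy}\log\frac{\alpha_{iy}}C,\qquad \alpha_{i0}\equiv C-\mathbf 1^T\alpha_i. \tag{14}$$

Here $\mathbf 1$ is the vector of ones, index $0$ stands for the observed label, and all $\alpha_{iy}\ge0$. An update minimizes exactly over one block. LR is the case $k=1$, $f(x,y)=yx/2$.

We assume that each $M_i\equiv A_i^TA_i$ is nonsingular. This holds if the features of different labels are nonzero and orthogonal, as is usual in ME. In place of (4), we scale so that $M_i\succeq I$ and require $\sum_i\|A_i\alpha_i^0\|\le1$.

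Now let $H_i\equiv\{z\mid A_i^Tz\ge\mathbf 1\}$, and write the shortest vector from $z$ to $H_i$ as $d_i(z)=A_i\xi_i(z)$. Define $F$, $u$, $\xi$ and $\Delta$ from the $d_i$ as before.

**Theorem 5** *Theorems 1, 3(a) and 4 hold for ME. In (9), $\max_i\xi_i$ becomes $\max_i\mathbf 1^T\xi_i$. In (11), the $i$th summand becomes $\|A_i(\alpha_i^T/(sL)-\xi_i)\|^2$. The constant $K$ depends only on $|Y|$, and $K'$ depends only on $|Y|$ and the set of vectors $f(x_i,y')-f(x_i,y)$.*

The appendix proves those three results in this generality. For multi-class LR, where $z$ consists of one vector $z_y$ per class,

$$\|d_i(z)\|^2=\frac1{\|x_i\|^2}\min\Big\{\sum_y(z_y^Tx_i-c_y)^2\ \Big|\ c_{y_i}\ge c_y+1\ \ \forall y\ne y_i\Big\}.$$

Apart from the weights, this is the loss of retargeted least squares regression, which Zhang et al. (2015) propose as a classifier in its own right.

## 5 Related Methods

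The closest earlier results concern projection methods for inconsistent systems. Iusem and De Pierro (1987) show that a simultaneous version of (7), which averages the updates of all constraints, converges to a weighted least squares solution. For linear equations, averaged iterates of the randomized Kaczmarz method converge to a least squares solution (Epperly et al., 2024). There the mean obeys a linear recursion. For fixed orders, Baillon et al. (2012) show that cycles of projections onto three or more convex sets have no general variational characterization.

Theorem 1 treats full, sequential, nonlinear updates whose target margins drift with time. It relies on the memory held in $\alpha$: Section 6.2 shows that plain random projections onto the $H_i$ have a different mean.

Our potential function, a squared distance plus the objective, comes from the analysis of randomized coordinate descent (Nesterov, 2012; Lu and Xiao, 2015). We center it at a moving point instead of the optimum. Theorem 4 is a relative of the perceptron cycling theorem (Block and Levin, 1970). Its proof uses a result of Aharoni et al. (1984), which Meshulam (1996) and Bauschke and Tung (2025) extend.

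## 6 Examples

All examples have $n=1$ and $\alpha^0=0$. In the first two we fix $s$ and let $C\to\infty$, so that $w^t/L$ follows (7).

### 6.1 The Factor Two

Let a fraction $\nu$ of the $a_i$ equal $-1$ and the rest equal $1$. Then $u=1-2\nu$ and $F^*=4\nu(1-\nu)$. Under (7), a visit to instance $i$ sets $w=a_i$. With independent indices, $E\,F(w^t/L)\to8\nu(1-\nu)=2F^*$ for every $t\ge1$. The sign of the returned model is decided by the last instance visited.

### 6.2 Fixed Orders and Plain Projections

Let the $a_i$ be $1,2,-1$, repeated any number of times. The sets $H_i$ are $z\ge1$, $z\ge1/2$ and $z\le-1$, and $u=1/6$. In cyclic order, (7) gives $w=1,1,-1,\dots$, so $\hat w/L\to1/3$. Theorem 1 therefore fails for a fixed order, however large $s$ and $l$ are.

Next consider independent random projections onto the same sets. In the stationary state, a projection onto $z\ge1/2$ returns $1$ or $1/2$ with equal probability. The mean is thus $(1+3/4-1)/3=1/4$, which also differs from $u$.

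### 6.3 Opposite Predictions

Let $l\ge2$, $a_1=\dots=a_{l-1}=2l$, and $a_l=-1$. Since $P'(0)<0$, the solution of (1) is positive and misclassifies only the last instance. However, $u=-(l+1)/(2l^2)<0$. By Theorem 1, as $s$ and $C/s$ grow, the probability that $\hat w$ misclassifies all the other instances tends to one.

## 7 Discussion and Conclusions

Table 1 lists what we have shown for each way of choosing indices.

Table 1: Behavior of dual coordinate descent for large $C$.

| Indices | Result |
|---|---|
| Any sequence | $\lVert w^t\rVert=O(\log C)$ at all times |
| Independent uniform | $\hat w/\log(C/s)$ approaches the SVM solutions as $s$ and $C/s$ grow |
| Random permutations | The same under the conditions of Theorem 3, up to $O(\rho/\sqrt{\min(s,l)})$ |
| Fixed cyclic | The limit can be different |

The results assume exact arithmetic and exactly solved sub-problems. Because $\log L/L$ decreases slowly, the bounds are informative only when $C\min_i\|x_i\|^2/s$ is very large. They do not describe the transition to the LR solution when $s$ is comparable to $C$.

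Within this range, an unfinished run fits a different loss and scales the result by a factor that depends on the stopping time. Its averaged model may classify well because it is an SVM, but its outputs should not be read as logistic probabilities.

## References

R. Aharoni, P. Duchet, and B. Wajnryb. Successive projections on hyperplanes. *Journal of Mathematical Analysis and Applications*, 103:134–138, 1984.

J.-B. Baillon, P. L. Combettes, and R. Cominetti. There is no variational characterization of the cycles in the method of periodic projections. *Journal of Functional Analysis*, 262:400–408, 2012.

H. H. Bauschke and T. T. Tung. On a result by Meshulam. arXiv:2506.22553, 2025.

H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

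E. N. Epperly, G. Goldshlager, and R. J. Webber. Randomized Kaczmarz with tail averaging. Preprint, 2024.

R. M. Freund, P. Grigas, and R. Mazumder. Condition number analysis of logistic regression, and its implications for standard first-order solution methods. arXiv:1810.08727, 2018.

C. Hildreth. A quadratic programming procedure. *Naval Research Logistics Quarterly*, 4:79–85, 1957.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

C.-J. Hsieh, K.-W. Chang, C.-J. Lin, S. S. Keerthi, and S. Sundararajan. A dual coordinate descent method for large-scale linear SVM. In *ICML*, 2008.

A. N. Iusem and A. R. De Pierro. A simultaneous iterative method for computing projections on polyhedra. *SIAM Journal on Control and Optimization*, 25:231–243, 1987.

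S. S. Keerthi, K. Duan, S. Shevade, and A. N. Poo. A fast dual algorithm for kernel logistic regression. *Machine Learning*, 61:151–165, 2005.

Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. *Mathematical Programming*, 152:615–642, 2015.

R. Meshulam. On products of contractions. *Discrete Mathematics*, 154:307–310, 1996.

Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM Journal on Optimization*, 22:341–362, 2012.

S. Rosset, J. Zhu, and T. Hastie. Margin maximizing loss functions. In *NIPS*, 2003.

S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *Journal of Machine Learning Research*, 14:567–599, 2013.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19(70):1–57, 2018.

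H.-F. Yu, F.-L. Huang, and C.-J. Lin. Dual coordinate descent methods for logistic regression and maximum entropy models. *Machine Learning*, 85:41–75, 2011.

X.-Y. Zhang, L. Wang, S. Xiang, and C.-L. Liu. Retargeted least squares regression algorithm. *IEEE Transactions on Neural Networks and Learning Systems*, 26:2206–2213, 2015.

## A Appendix

### A.1 Notation and Three Lemmas

We work in the setting of Section 4. Let $A\equiv[A_1,\dots,A_l]$, $M\equiv\operatorname{diag}(M_1,\dots,M_l)\succeq I$, and $\|v\|_M^2\equiv v^TMv$. The constant $K$ depends only on $k$ and may change between occurrences. The symbols $\alpha^T$ and $r^T$ always denote values at time $T$.

For an interior block, let $\theta(\alpha_i)\equiv-\nabla\phi(\alpha_i)$, with entries $\log(\alpha_{i0}/\alpha_{iy})$. We write $\theta(\alpha)$ for the stacked vector. A block minimizer is interior because the entropy has infinite slope at the boundary. It therefore satisfies

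$$A_i^Tw+M_i(\alpha_i^+-\alpha_i)=\theta(\alpha_i^+). \tag{15}$$

The Bregman divergence of $\phi$ is

$$B(\beta_i,\alpha_i)=\sum_{y=0}^k\Big(\beta_{iy}\log\frac{\beta_{iy}}{\alpha_{iy}}-\beta_{iy}+\alpha_{iy}\Big), \tag{16}$$

in which every summand is nonnegative. Put $B(\beta,\alpha)\equiv\sum_iB(\beta_i,\alpha_i)$.

Let $\Pi_i$ be the projection onto the nonnegative orthant in the norm of $M_i$. The dual of the projection onto $H_i$ gives $\xi_i(z)=\Pi_i(M_i^{-1}(\mathbf 1-A_i^Tz))$. Its optimality conditions, together with $\nabla F(u)=-(2/l)\sum_id_i(u)=0$, give a vector $\zeta$ with

$$A\xi=0,\qquad M\xi=\mathbf 1+\zeta-A^Tu,\qquad \xi,\zeta\ge0,\qquad \xi^T\zeta=0. \tag{17}$$

Hence $lF^*=\|\xi\|_M^2=\mathbf 1^T\xi\le\sqrt{kl}\,\|\xi\|_M$, so $\|\xi\|_M^2=\mathbf 1^T\xi\le kl$.

Define $Z\equiv ls^2L^2\epsilon^2$. Under the hypotheses of either Theorem 1 or Theorem 3(a),

$$\frac{\log L}L\le\epsilon\le K,\qquad ls^2\log^2L+sL^2\left(\|\xi\|_M^2+\|u\|^2\right)\le KZ. \tag{18}$$

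We call $\beta=cL\xi$ with $0\le c\le s$ a *reference point*. It satisfies $A\beta=0$ and $\zeta^T\beta=0$, and $\beta_{i0}\ge C/2$ by (9). The potential function is

$$\Phi(\alpha,\beta)\equiv\tfrac12\|\alpha-\beta\|_M^2+D(\alpha).$$

Since $\phi\le0$, we have $D(\alpha^0)\le1/2$ and $\Phi(\alpha^0,0)\le1$. Convexity in $\beta$ gives, for $h\ge0$,

$$\Phi(\alpha,\beta)-\Phi(\alpha,\beta-hL\xi)\le-hL\,\xi^TM(\alpha-\beta). \tag{19}$$

**Lemma 1** *Let $\alpha$ and $\beta$ be feasible, and let $w=A\alpha$. An update of block $i$ changes $\Phi(\alpha,\beta)$ by exactly*

$$-w^TA_i(\alpha_i-\beta_i)+\phi(\beta_i)-\phi(\alpha_i)-B(\beta_i,\alpha_i^+).$$

*It decreases $D$ by at least $\frac12\|\alpha_i^+-\alpha_i\|_{M_i}^2$.*

*Proof.* With $\delta=\alpha_i^+-\alpha_i$, the change is

$$(M_i\delta)^T(\alpha_i-\beta_i)+(M_i\delta+A_i^Tw)^T\delta+\phi(\alpha_i^+)-\phi(\alpha_i).$$

By (15), this equals

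$$-w^TA_i(\alpha_i-\beta_i)+\left[\theta(\alpha_i^+)^T(\alpha_i^+-\beta_i)+\phi(\alpha_i^+)\right]-\phi(\alpha_i).$$

The bracket is $\phi(\beta_i)-B(\beta_i,\alpha_i^+)$. Taking $\beta=\alpha$ gives the second claim. ∎

**Lemma 2** *For feasible $\alpha$, $w=A\alpha$, and any reference point $\beta$,*

$$\sum_i\left(\phi(\beta_i)-\phi(\alpha_i)\right)-L\xi^TM(\alpha-\beta)\le Lu^Tw+kls+K\sqrt l\,\log L\,\|\alpha-\beta\|_M, \tag{20}$$

$$-D(\alpha)\le sL^2\|\xi\|_M^2+L\|\xi\|_M\|\alpha-\beta\|_M+\tfrac12L^2\|u\|^2+kls. \tag{21}$$

*Consequently,*

$$\Phi(\alpha,\beta)\ge\tfrac14\|\alpha-\beta\|_M^2-KZ. \tag{22}$$

*Proof.* Let $g(x)\equiv x\log(x/s)-x$. It is convex, at least $-s$, and nonpositive on $[0,s]$. Since $L=\log(C/s)$,

$$\psi(\alpha_i)\equiv\phi(\alpha_i)+L\mathbf 1^T\alpha_i=\sum_{y=1}^kg(\alpha_{iy})+\Big[\alpha_{i0}\log\frac{\alpha_{i0}}C+C-\alpha_{i0}\Big].$$

By (17), $\xi^TM(\alpha-\beta)\ge\mathbf 1^T(\alpha-\beta)-u^Tw$. So the left side of (20) is at most $Lu^Tw+\sum_i(\psi(\beta_i)-\psi(\alpha_i))$.

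The difference $g(\beta_{iy})-g(\alpha_{iy})$ is at most $s$ if $\beta_{iy}\le s$. Otherwise it is at most $\log(\beta_{iy}/s)\,|\beta_{iy}-\alpha_{iy}|$ by convexity. The bracket is convex in $\alpha_{i0}$, and its derivative at $\beta_{i0}$ lies in $[-\log2,0]$. With $\lambda(x)\equiv\log(3+2x/s)$, we get

$$\psi(\beta_i)-\psi(\alpha_i)\le ks+\sum_{y=1}^k\lambda(\beta_{iy})\,|\beta_{iy}-\alpha_{iy}|.$$

The function $\lambda^2$ is increasing and concave on $[0,\infty)$, and the mean entry of $\beta$ is at most $sL$. Thus $\sum_{i,y}\lambda(\beta_{iy})^2\le kl\log^2(3+2L)$. The Cauchy–Schwarz inequality gives (20).

The bracket is nonnegative, so $\psi\ge-ks$ and $-D(\alpha)\le L\mathbf 1^T\alpha-\frac12\|w\|^2+kls$. By (17), $\mathbf 1^T\alpha\le\xi^TM\beta+\xi^TM(\alpha-\beta)+u^Tw$. Maximizing over $w$ gives (21). Finally, (22) follows from (21), (18) and $L\|\xi\|_M\|\alpha-\beta\|_M\le L^2\|\xi\|_M^2+\frac14\|\alpha-\beta\|_M^2$. ∎

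The next lemma turns dual estimates into a primal one.

**Lemma 3** *Consider finitely many pairs $(\beta,\alpha^+)$, where $\beta\ge(s/2)L\xi$ is a reference point and $\alpha^+$ is a random interior point. Let a bar denote the average over these pairs. Suppose $A^T\hat w=\overline{\theta(\alpha^+)}-Mv$, where*

$$E\|v-L\xi\|_M^2\le\frac{KZ}{s^2},\qquad E\,\overline{B(\beta,\alpha^+)}\le\frac{KZ}s,\qquad E\|\overline{\alpha^+}\|_M\le K\sqrt l\,sL. \tag{23}$$

*Then $E\,\Delta(\hat w/L)\le K\epsilon$.*

*Proof.* Split $\theta(\alpha^+)-L\mathbf 1=p-q$ into positive and negative parts. Its entries are

$$\log(s/\alpha_{iy}^+)-\log(C/\alpha_{i0}^+).$$

Let $b_{iy}\ge0$ denote the summands of $B(\beta_i,\alpha_i^+)$ in (16).

We have $\beta_{iy}\log(s/\alpha_{iy}^+)=b_{iy}-\alpha_{iy}^+-g(\beta_{iy})\le b_{iy}+s$. Therefore $\beta^Tp\le B(\beta,\alpha^+)+kls$. From $\beta\ge(s/2)L\xi$, (18) and (23),

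$$E\,\xi^T\bar p\le KlL\epsilon^2. \tag{24}$$

Since $\beta_{i0}\ge C/2$, we also have $\log(C/\alpha_{i0}^+)\le\log2+1+2b_{i0}/C$. Hence $q_{iy}\le\log(1+\alpha_{iy}^+/s)+2+2b_{i0}/C$. By Jensen's inequality and (23),

$$E\,\mathbf 1^T\bar q\le kl\log(1+KL)+2kl+\frac{KZ}{sC}\le Kl\log L, \tag{25}$$

where we used $Z/(sC)=l\epsilon^2L^2e^{-L}\le Kl$.

For $z=\hat w/L$, we have $\mathbf 1-A^Tz=(Mv+\bar q-\bar p)/L$. Let $\xi_i'\equiv\Pi_i(\xi_i-M_i^{-1}\bar p_i/L)$. The variational inequality for this projection, tested at $\xi_i\ge0$, gives

$$\|\xi_i-\xi_i'\|_{M_i}^2\le\bar p_i^T(\xi_i-\xi_i')/L\le\bar p_i^T\xi_i/L.$$

As $\Pi_i$ is nonexpansive and $M_i\succeq I$,

$$\|\xi_i(z)-\xi_i'\|_{M_i}\le\|v_i/L-\xi_i\|_{M_i}+\mathbf 1^T\bar q_i/L.$$

Since $\|d_i(z)-d_i(u)\|=\|\xi_i(z)-\xi_i\|_{M_i}$, averaging over $i$ yields

$$\Delta(z)\le\sqrt{\frac{\xi^T\bar p}{lL}}+\frac{\|v-L\xi\|_M}{L\sqrt l}+\frac{\mathbf 1^T\bar q}{lL}.$$

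By (23)–(25), each term has expectation at most $K\epsilon$. ∎

### A.2 Proof of Theorem 1

Let $\beta^t\equiv(t/l)L\xi$, $r^t\equiv\alpha^t-\beta^t$ and $\Phi_t\equiv\Phi(\alpha^t,\beta^t)$. Let $\alpha^{t,+}$ be the vector whose $i$th block is the result of updating block $i$ at $\alpha^t$. Put $\delta^t\equiv\alpha^{t,+}-\alpha^t$ and $B_t\equiv B(\beta^{t+1},\alpha^{t,+})$. Write $E_t$ for expectation given the first $t$ indices.

We first move the reference point, using (19) with $h=1/l$, and then apply Lemma 1. Because $\sum_iA_i(\alpha_i^t-\beta_i^{t+1})=w^t$, inequality (20) gives

$$l\,(E_t\Phi_{t+1}-\Phi_t)\le Lu^Tw^t-\|w^t\|^2+kls+K\sqrt l\,\log L\,\|\alpha^t-\beta^{t+1}\|_M-B_t.$$

The first two terms total at most $L^2\|u\|^2/4$. Also $\|\alpha^t-\beta^{t+1}\|_M\le\|r^t\|_M+K\sqrt Z$.

Let $X\equiv\max_{t\le T}E\|r^t\|_M^2$, which is finite. Sum over $t<t'$, where $t'\le sl$, and use (18) and (22):

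$$\frac14E\|r^{t'}\|_M^2+\frac1l\sum_{t<t'}EB_t\le KZ+K\sqrt{ZX}.$$

Maximizing over $t'$ gives $X\le KZ+K\sqrt{ZX}$. It follows that

$$X\le KZ,\qquad \frac1l\sum_{t<T}EB_t\le KZ. \tag{26}$$

At time $T$, the first bound is the dual statement in (11). By Lemma 1, (21) and (26),

$$\sum_{t<T}E\|\alpha^{t+1}-\alpha^t\|_M^2\le1-2E\,D(\alpha^T)\le KZ. \tag{27}$$

We now apply Lemma 3 to the pairs $(\beta^{t+1},\alpha^{t,+})$ with $T/2\le t<T$. By (15), $A^Tw^t=\theta(\alpha^{t,+})-M\delta^t$, so we take $v$ to be the average of these $\delta^t$. Since $\delta^t=l\,E_t(\alpha^{t+1}-\alpha^t)$,

$$v=\frac2s\left(\alpha^T-\alpha^{T/2}-N\right)=L\xi+\frac2s\left(r^T-r^{T/2}-N\right),$$

where $N$ is the sum of the martingale differences $\alpha^{t+1}-E_t\alpha^{t+1}$ over this range. By (27), $E\|N\|_M^2\le KZ$. The first two conditions in (23) now follow from (26). The third follows from $\overline{\alpha^+}=\overline{\beta^t}+\overline{r^t}+v$, together with $\|\xi\|_M\le\sqrt{kl}$ and $\epsilon\le K$. ∎

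### A.3 Proof of Theorem 2

Here $k=1$. We need one more lemma.

**Lemma 4** *Assume (9) and $C\ge8T\log C$. For every sequence of $T$ indices, all dual variables stay at most $C/2$. An update that changes $\alpha_i$ by $\delta$ satisfies*

$$\|w^{t+1}\|^2\le\|w^t\|^2+3\log^2C-\tfrac12Q_{ii}\delta^2
\qquad\text{and}\qquad Q_{ii}\delta\ge-a_i^Tw^t. \tag{28}$$

*Proof.* We use induction on $t$. Let $\theta=a_i^Tw^{t+1}=\log((C-\alpha_i^+)/\alpha_i^+)$, so that $\|w^{t+1}\|^2-\|w^t\|^2=2\delta\theta-Q_{ii}\delta^2$.

If $\delta\le0$, then $\alpha_i^+\le C/2$ and $\delta\theta\le0$. If $\delta>0$, then $\theta\le\log(C/\delta)$, and

$$2\delta\theta\le2\delta\log C+1\le\tfrac12\delta^2+3\log^2C.$$

Since $Q_{ii}\ge1$, this proves the first inequality in (28).

Summing it over the updates so far gives $\sum\delta^2\le8T\log^2C$, and hence $\sum|\delta|\le3T\log C$. Thus $\alpha_i^+\le1+3T\log C\le C/2$. This completes the induction and shows $\theta\ge0$, which gives the second inequality by (3). ∎

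We keep the notation of Appendix A.2. Using $\|\xi\|_M^2=lF^*$ and (26) in (21), we obtain $-E\,D(\alpha^T)\le TL^2(F^*+K\epsilon)$. Since $E_t\|\alpha^{t+1}-\alpha^t\|_M^2=\|\delta^t\|_M^2/l$, the first inequality in (27) gives

$$\frac1{Tl}\sum_{t<T}E\|\delta^t\|_M^2\le L^2(2F^*+K\epsilon). \tag{29}$$

Let $q^t$ be the negative part of $\theta(\alpha^{t,+})-L\mathbf 1$. By (3), $L-a_i^Tw^t\le Q_{ii}|\delta_i^t|+q_i^t$, so

$$L\sqrt{l\,F(w^t/L)}\le\|\delta^t\|_M+\|q^t\|.$$

Lemma 4 applies to every possible next index. Hence $\alpha_i^{t,+}\le C/2$, and so $q_i^t\le\lambda(\alpha_i^{t,+})$. By (26) and (29), the mean of $E\alpha_i^{t,+}$ over $i$ and $t$ is at most $KsL$. Concavity of $\lambda^2$ then bounds the mean of $E\|q^t\|^2$ by $Kl\log^2L$.

By Minkowski's inequality, the mean of $E\,F(w^t/L)$ is at most $(\sqrt{2F^*+K\epsilon}+K\epsilon)^2\le2F^*+K\epsilon$. ∎

### A.4 Proof of Theorem 3

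**Part (a).** Let $\alpha^{(j)}$ be the iterate after pass $j$, and put $\beta^{(j)}\equiv jL\xi$. Let $w_i^j$ be the weight vector just before instance $i$ is visited in pass $j$. Define

$$\bar w^j\equiv\frac1l\sum_iw_i^j,\qquad \eta_i^j\equiv A_i^T(w_i^j-\bar w^j).$$

Because $A_iM_i^{-1}A_i^T$ is an orthogonal projection,

$$E\|\eta^j\|_{M^{-1}}^2\le\sum_iE\|w_i^j\|^2\le l\rho^2L^2. \tag{30}$$

Let $\mu^j$ be the conditional mean of $\eta^j$ at the start of pass $j$. We claim that

$$E\|\mu^j\|_{M^{-1}}^2\le4\rho^2L^2. \tag{31}$$

Let $c$ be any vector determined at the start of the pass. Put $h_i=A_ic_i$, with mean $\bar h$. Then $c^T\eta^j=\sum_i(w_i^j)^T(h_i-\bar h)$.

When $m$ instances remain unvisited, they form a uniform $m$-subset $S$ that is independent of earlier passes. Given all the past, the next index is uniform on $S$. The mean $h_S$ of the $h_i$ over $S$ satisfies $E\|h_S-\bar h\|^2\le E\|c\|_M^2/(lm)$. Summing in the order of the visits,

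$$E\,c^T\eta^j\le\sum_{m=1}^l\rho L\sqrt{\frac{E\|c\|_M^2}{lm}}\le2\rho L\sqrt{E\|c\|_M^2}.$$

The choice $c=M^{-1}\mu^j$ proves (31).

Write $\alpha=\alpha^{(j-1)}$, $\beta=\beta^{(j)}$ and $B_j=B(\beta^{(j)},\alpha^{(j)})$. Apply (19) with $h=1$, Lemma 1 once for each block, and (20). The change of the potential over pass $j$ is then at most

$$(Lu-\bar w^j)^TA\alpha-(\eta^j)^T(\alpha-\beta)+kls+K\sqrt l\,\log L\,\|\alpha-\beta\|_M-B_j.$$

By (31), its expectation is at most

$$2\rho^2L^2+kls+\left(2\rho L+K\sqrt l\,\log L\right)\sqrt{E\|\alpha-\beta\|_M^2}-EB_j.$$

Now $Z=ls^2\log^2L+ls\rho^2L^2+s^2\rho^2L^2$. Let $X\equiv\max_{j\le s}E\|\alpha^{(j)}-\beta^{(j)}\|_M^2$, so the square root above is at most $\sqrt X+K\sqrt Z$. Summing over at most $s$ passes and using (22), we find as in Appendix A.2 that

$$X\le KZ,\qquad\sum_{j\le s}EB_j\le KZ. \tag{32}$$

This proves the dual statement.

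By (15),

$$A^T\bar w^j=\theta(\alpha^{(j)})-M(\alpha^{(j)}-\alpha^{(j-1)})-\eta^j.$$

The vector $\hat w$ is the average of $\bar w^j$ over $j>s/2$. We apply Lemma 3 to the pairs $(\beta^{(j)},\alpha^{(j)})$, $j>s/2$, with

$$v=\frac2s\left(\alpha^{(s)}-\alpha^{(s/2)}\right)+M^{-1}\bar\eta.$$

The vectors $\eta^j-\mu^j$ are martingale differences. So (30) and (31) give

$$E\|\bar\eta\|_{M^{-1}}^2\le K\rho^2L^2(1+l/s)\le KZ/s^2.$$

Together with (32), this verifies (23).

**Part (b).** We have $\gamma\|u\|\le G(u)\le\sqrt{F^*}\le1$ and $\gamma\le1$, so $\rho\ge\max(1,\|u\|)$. Put $m_0\equiv\lceil64\gamma^{-2}\log l\rceil$. From $\rho^2\le l$ we get $l\ge2m_0$.

Let $G_S$ be the average in (12) taken over a sample $S$ of size $m$, and let $V\equiv\sup_{\|z\|\le1}(G(z)-G_S(z))$. For sampling with replacement, symmetrization and contraction give $EV\le2/\sqrt m$. The bounded differences inequality then gives

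$$Ee^{cV}\le\exp\left(\frac{2c}{\sqrt m}+\frac{c^2}{8m}\right),\qquad c>0;$$

see Boucheron et al. (2013).

The same bound holds for a uniform $m$-subset, by the comparison of Hoeffding (1963). Indeed, complete the distinct values of the sample at random to an $m$-subset. Given this subset, each draw is uniform on it, so Jensen's inequality applies. Thus for $m\ge m_0$, with probability at least $1-1/l$,

$$G_S(z)\ge\gamma\|z\|/2,\qquad\forall z. \tag{33}$$

Let $b\equiv3\log^2C$ and $W_t\equiv E\|w^t\|^2$, and let a pass begin at time $t_0$. If the unvisited set satisfies (33), the second inequality in (28) shows that the conditional mean of $Q_{ii}\delta^2$ is at least $\gamma^2\|w^t\|^2/4$. In any case $\|w^t\|^2\le\|w^{t_0}\|^2+lb$, and the unvisited set is independent of $w^{t_0}$. Hence, while at least $m_0$ instances remain,

$$W_{t+1}\le\Big(1-\frac{\gamma^2}8\Big)W_t+\frac{\gamma^2}8\cdot\frac{W_{t_0}}l+2b.$$

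There are at least $m_0$ such steps, and $(1-\gamma^2/8)^{m_0}\le1/l$. Each of the other steps, fewer than $m_0$ in number, adds at most $b$. Since $16/\gamma^2\le m_0$, we conclude that $W_t\le2W_{t_0}+2m_0b$ throughout the pass, and that

$$W_{t_0+l}\le2W_{t_0}/l+2m_0b.$$

By induction, $W_{t_0}\le4m_0b$ for every pass. Therefore $W_t\le10m_0b\le\rho^2L^2$ for all $t\le T$. ∎

### A.5 Proof of Theorem 4

We use the following result of Aharoni et al. (1984): any sequence in $R^n$ obtained by successive orthogonal projections onto members of a finite family of hyperplanes is bounded.

Let $\mathcal A$ be the set of nonzero vectors $f(x_i,y')-f(x_i,y)$, and let $R$ be their largest norm. Consider the hyperplanes $\{z\mid a^Tz=1\}$, $a\in\mathcal A$. Call the set of images of $z$ under all finite compositions of these projections, including $z$ itself, the orbit of $z$.

The compositions are 1-Lipschitz, so either all orbits are bounded or none is. In the latter case, we could concatenate compositions to obtain an unbounded sequence. Hence the orbit of $0$ is bounded, and so is the union of the orbits of the unit ball. Let $\Omega$ be the closed convex hull of this union. The projections are affine, so each maps $\Omega$ into itself. Define the convex function

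$$\omega(z)\equiv\inf\{c>0\mid z\in c\,\Omega\}\le\|z\|.$$

Suppose $c=\omega(z)>0$ and $a^Tz<c$ for some $a\in\mathcal A$. Projecting $z/c$ gives a point $z/c+\kappa a\in\Omega$ with $\kappa>0$. Thus $\omega(z+c\kappa a)\le\omega(z)$, and

$$h^Ta\le0\quad\text{for every subgradient }h\text{ of }\omega\text{ at }z. \tag{34}$$

Next we remove the tiny dual variables. Index the $|Y|$ entries of each block by their labels, and let $\tau\equiv1/(l|Y|)$. In each block, set every entry that is at most $\tau$ to zero, and add its mass to the largest entry, with ties broken by a fixed rule. The largest entry exceeds $\tau$. Call the result $\tilde\alpha$, and put $\tilde w=w(\tilde\alpha)$. Moving a unit of mass from $y'$ to $y$ adds $f(x_i,y')-f(x_i,y)$ to $w$, so $\|\tilde w-w\|\le R$.

Consider an update of block $i$. The difference $\tilde w^{t+1}-\tilde w^t$ is a nonnegative combination of vectors $a=f(x_i,y')-f(x_i,y)$ for which $\tilde\alpha_{iy}$ increases. For such $y$, we have $\alpha_{iy}^+>\tau$. By (15), $a^Tw^{t+1}=\log(\alpha_{iy'}^+/\alpha_{iy}^+)$, so

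$$a^T\tilde w^{t+1}\le b\equiv\log(C/\tau)+R^2.$$

If $\omega(\tilde w^{t+1})>b$, take a subgradient $h$ of $\omega$ at $\tilde w^{t+1}$. By (34),

$$\omega(\tilde w^t)\ge\omega(\tilde w^{t+1})-h^T(\tilde w^{t+1}-\tilde w^t)\ge\omega(\tilde w^{t+1}).$$

Since $\omega(\tilde w^0)\le1+R$, induction gives $\omega(\tilde w^t)\le\max(1+R,b)$ for all $t$. Therefore

$$\|w^t\|\le R+\max_{z\in\Omega}\|z\|\cdot\max\left(1+R,\ \log(Cl|Y|)+R^2\right).$$

The set $\Omega$ and the number $R$ depend only on $\mathcal A$, which proves the theorem. ∎
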